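# Universal Rates for Multiclass Learning with Arbitrary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Shaeiri, and Zhang (2025) showed that realizable multiclass learning with bandit feedback has three optimal universal rates, and asked for a unified theory covering other kinds of feedback. We give such a theory. For each training instance, the learner picks one function from an arbitrary countable family and sees its value at the hidden label.

Whenever the family separates the labels, the optimal universal rate of every non-degenerate class is *exponential*, *linear*, or *arbitrarily slow*. In particular, learnability at any fixed rate, however slow, implies learnability at rate $1/n$. Feedback enters the characterization through a single guessing game. We describe its outcome by infinite trees for all feedback on countable instance spaces, and for every feedback model named in the question on general instance spaces.

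The trichotomy depends on the feedback being deterministic. With stochastic feedback, every rate $n^{-\alpha}$ with $0<\alpha\le 1$ is optimal for some problem. A gap survives even there: every problem either has polynomially decaying learning curves or requires arbitrarily slow rates.

**Keywords:** Universal Learning, Partial Feedback, Multiclass Learning, Boosting

## 1. Introduction

A seller wants to predict what a customer is willing to pay, but only sees whether a posted price is accepted. A shop wants to predict demand, but only sees it up to the amount stocked. A laboratory wants to predict which pathogen a patient carries, but each specimen suffices for one test panel. In each case the learner asks one question about each label. How fast can its error decrease, and how does this depend on the questions available?

We study this in the *universal learning* framework of Bousquet, Hanneke, Moran, van Handel, and Yehudayoff (2021), where the constants in a rate may depend on the data distribution. For countably many labels, two feedback models are understood. Hanneke, Shaeiri, and Zhang (2025) settled bandit feedback. Full supervision was settled by Hanneke, Moran, and Zhang (2023) up to logarithmic factors, which Pabbaraju (2026) removed. The bandit paper ends by listing apple tasting, dynamic pricing, police and criminals, matching pennies, and feedback graphs, and asks whether one theory covers them all. There are two obstacles.

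- The known algorithms rely on correctly labeled examples, which bandit feedback supplies after a lucky guess. In general, no answer need ever identify a label. The learner may detect a mistake, but doing so uses up its one question about that example.
- The difficulty of a problem does not split into the difficulty of generalizing and the difficulty of reading one label. A class may be easy under full supervision, with every label readable in two questions, and still require arbitrarily slow rates (Proposition 8).

We overcome both by a boosting argument that needs no structure in the feedback beyond determinism.

### 1.1. Overview of the Main Results

#### 1.1.1. Multiclass Learning under Arbitrary Feedback Framework

A *problem* is a tuple $\mathcal Q=(\mathcal X,\mathcal Y,\mathcal C,\mathcal A)$. Here $\mathcal X$ is a Polish space, $\mathcal Y$ is countable, and $\mathcal C\subseteq\mathcal Y^{\mathcal X}$ is a measurable concept class. The set $\mathcal A$ of *actions* is a nonempty countable family of functions $\mathcal Y\to\mathbb N$. Write $\mathcal Z=\mathcal X\times\mathcal Y$. For an unknown distribution $P$ on $\mathcal Z$, each of $n$ rounds goes as follows.

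1. An example $(x_t,y_t)\sim P$ is drawn independently, and the learner sees $x_t$.
2. The learner chooses $a_t\in\mathcal A$.
3. The learner sees the *answer* $a_t(y_t)$.

The learner may be randomized and may know $n$. It outputs a classifier $\hat h_n$, evaluated by $\mathrm{er}_P(h)=P\{h(x)\ne y\}$. The distribution is *realizable* if $\inf_{c\in\mathcal C}\mathrm{er}_P(c)=0$. The problem is *non-degenerate* if some two concepts agree at one instance and disagree at another.

An action *separates* $y$ and $y'$ if $a(y)\neq a(y')$. The problem is *separating* if every two labels are separated by some action. This assumption costs nothing. If $\mathcal C$ uses two unseparated labels at one instance, no learner is consistent. Otherwise unseparated labels can be merged, since the instance determines which one is meant.

**Definition 1** Let $R:\mathbb N\to(0,1]$ be a *rate*, meaning that $R(n)\to0$.

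- $\mathcal Q$ is *learnable at rate $R$* if some learner has, for every realizable $P$, constants $C,c>0$ with $\mathbb E\,\mathrm{er}_P(\hat h_n)\le CR(\lceil cn\rceil)$ for all $n$.
- $\mathcal Q$ is *not learnable faster than $R$* if for every learner there are a realizable $P$ and $C,c>0$ with $\mathbb E\,\mathrm{er}_P(\hat h_n)\ge CR(\lceil cn\rceil)$ infinitely often.
- $R$ is *optimal* if both statements hold.
- $\mathcal Q$ is *learnable* if some learner has $\mathbb E\,\mathrm{er}_P(\hat h_n)\to0$ for every realizable $P$.
- $\mathcal Q$ *requires arbitrarily slow rates* if, for every rate $R$, it is not learnable faster than $R$.

#### 1.1.2. Optimal Universal Learning Rates

**Theorem 2 (Trichotomy under Arbitrary Feedback)** *Every non-degenerate separating problem satisfies exactly one of the following.*

- *Its optimal rate is $e^{-n}$.*
- *Its optimal rate is $1/n$.*
- *It is learnable, but requires arbitrarily slow rates.*

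To say which case occurs, we use the following language. A finite or infinite sequence of examples is *realizable* if each finite prefix agrees with some concept. An *infinite tree* is a rooted tree without leaves whose edges carry tuples of examples, such that every path from the root is realizable. A node at depth $k-1$ has *level* $k$. The classical Littlestone, Natarajan Littlestone (NL), DSL, and progressive Littlestone trees are recalled in Appendix B.

**Definition 3** A *$k$-guesser* is a randomized strategy that is shown the instances of $k$ examples one at a time. At each, it guesses the label, then plays one action and sees the answer. Its *hit probability* on $s\in\mathcal Z^k$ is the probability that at least one guess is correct when $s$ is shown in uniformly random order.

- A set $F\subseteq\mathcal Z^k$ is *opaque* if every $k$-guesser has hit probability below $1/2$ on some member of $F$.
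- An *infinite opaque tree* is an infinite tree in which the tuples leaving each level-$k$ node form an opaque subset of $\mathcal Z^k$.
- A *guessing scheme* measurably assigns a $k$-guesser to each $(s_1,\dots,s_{k-1})$ with $s_j\in\mathcal Z^j$. We require that along every realizable sequence $s_1,s_2,\dots$, for some $k$, the assigned guesser has hit probability at least $1/2$ on $s_k$.

**Theorem 4 (Characterization)** *Let $\mathcal Q$ be non-degenerate and separating.*

- *If there is no infinite Littlestone tree, the optimal rate is $e^{-n}$.*
- *If there is an infinite Littlestone tree, no infinite NL tree, and a guessing scheme, the optimal rate is $1/n$.*
- *If there is an infinite NL tree or no guessing scheme, $\mathcal Q$ is learnable but requires arbitrarily slow rates.*

*An infinite opaque tree rules out a guessing scheme. If $\mathcal X$ is countable, a guessing scheme exists if and only if there is no infinite opaque tree.*

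Thus feedback never affects which classes are learnable exponentially fast. For the usual feedback models, the other boundary has a simpler description, valid on every Polish space.

**Definition 5** Let $I(a)$ be the set of labels *identified* by $a$, that is, those whose answer is shared with no other label. The feedback is *tame* if for some $b\in\mathbb N$ every action takes at most $b$ values outside $I(a)$.

Let $\mathcal I$ consist of the sets $I(a)$ and all singletons. For a distribution $\pi$ on $\mathcal I$, put $\pi[y]=\pi\{I:y\in I\}$. The fractional covering number of a nonempty $\Lambda\subseteq\mathcal Y$ is
$$\mathrm{cov}(\Lambda)=\Big(\sup_\pi\inf_{y\in\Lambda}\pi[y]\Big)^{-1}.$$
In an *infinite cover tree*, the edges leaving each level-$k$ node carry the examples in some set $\{x\}\times\Lambda$ with $\mathrm{cov}(\Lambda)\ge k$.

**Theorem 6 (Tame Feedback)** *Let $\mathcal Q$ be non-degenerate and separating.*

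*(a) If the feedback is tame, $\mathcal Q$ requires arbitrarily slow rates if and only if it has an infinite DSL tree or an infinite cover tree.*

*(b) If the number of answers per action is bounded, $\mathcal Q$ requires arbitrarily slow rates if and only if it has an infinite NL tree or an infinite progressive Littlestone tree.*

Under *stochastic feedback*, the answer is instead drawn independently from a known distribution $\mathsf K(\cdot\mid a,y)$ on $\mathbb N$. The data remain realizable and the loss is unchanged.

**Theorem 7 (Stochastic Feedback)**

*(a) Let $R$ be a rate such that $nR(n)$ is nondecreasing and $n^cR(n)$ is nonincreasing for some $c>0$. Then $R$ is the optimal rate of some problem with stochastic feedback.*

*(b) Every problem with stochastic feedback either requires arbitrarily slow rates, or has a learner with $\mathbb E\,\mathrm{er}_P(\hat h_n)\le Cn^{-c}$ for every realizable $P$, where $C,c>0$ depend on $P$.*

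So $\log n/n$ and all $n^{-\alpha}$ with $0<\alpha\le1$ occur as optimal rates, while $1/\log n$ and all other rates of the form $n^{-o(1)}$ do not.

### 1.2. Overview of the Techniques

#### 1.2.1. Lower Bounds

We turn any learner with a rate into a guessing scheme. Given $s_1,\dots,s_{k-1}$, the guesser simulates the learner on a mixture of these known tuples and the unknown one. If the guessers failed along an entire sequence, a single mixture would contradict the rate infinitely often.

#### 1.2.2. Exponential Upper Bound

Some labeling of a finite initial sample produces a perfect classifier. We enumerate the labelings and refute the bad ones with random actions. These actions are nonadaptive, so one test set serves all candidates.

#### 1.2.3. Linear Upper Bound

This is the main step. Given $h$ with error at most $1/N$, we want to run a guesser on the mistakes of $h$, although we cannot both find a mistake and question it. Determinism leaves two cases. If the answer the guesser wants differs from the one $h$ predicts, then asking for it also exposes the mistake. If it does not differ, we already know it and can spend the question on detection.

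A coin toss between the two cases gives a simulation whose law dominates a constant multiple of the desired law, in $O(N)$ rounds. The constant does not depend on $N$. This yields a short list of labels that covers most mistakes of $h$, and learning within the list halves the error. Summing over scales gives $1/n$ with no logarithmic factor.

#### 1.2.4. Universal Consistency

Random actions define a metric on labels. We learn in this metric, certify the accuracy reached, and round each prediction to the earliest label within the certified distance.

### 1.3. Examples

Theorem 6 gives the following table for separating feedback. It includes all the models in the question of Hanneke, Shaeiri, and Zhang (2025).

| Feedback | Infinite trees that characterize arbitrarily slow rates |
|---|---|
| Finitely many labels (apple tasting, police and criminals, matching pennies) | NL |
| Bandit feedback, posted prices, or any family of yes/no questions | NL or progressive |
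| Feedback graphs ($y$ is revealed if it is an out-neighbor of the action) | DSL or cover |
| Censored demand, $a(y)=\min\{y,a\}$ on $\mathbb N$ | DSL, or Littlestone with infinitely many labels at each node |
| Full supervision | DSL |

The second row contains their theorem. The last row recovers the universal rate of Pabbaraju (2026) without the algebraic method, though with much larger constants.

For general feedback, it is not enough to examine one instance at a time.

**Proposition 8** *There is a problem with two actions, whose answers together determine the label, that is learnable at rate $1/n$ under full supervision but requires arbitrarily slow rates.*

**Proof** Let $\mathcal X=\{(k,i):k\in\mathbb N,\ i\in[k]\}$, and call the instances $(k,\cdot)$ block $k$. A concept is a sequence of functions $f_k:\{0,1\}^k\to[4k]$. Its label at $(k,i)$ is $(y^0,y^1)$, where $y^b$ lists $f_1,\dots,f_{k-1}$ and the restriction of $f_k$ to $\{\omega:\omega_i=b\}$. Action $b$ reveals $y^b$.

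A label in block $k$ determines all labels in blocks up to $k$. Under full supervision we therefore err only if the test block exceeds all training blocks, which has probability at most $1/(n+1)$.

Now fix $f_1,\dots,f_{k-1}$, draw $f_k$ uniformly, and show block $k$ to a guesser. At each step, some $\omega$ lies outside all the half-cubes queried so far. The value $f_k(\omega)$ is still uniform and is part of the label. So the average hit probability is at most $k/(4k)$. The labelings of block $k$ thus form an opaque set for every $f_1,\dots,f_{k-1}$, and Theorem 4 applies. ∎

### 1.4. Conclusion, Discussion, and Future Directions

The three rates of universal learning persist under every deterministic feedback that permits learning. Noise adds a continuum of polynomial rates but no subpolynomial ones. We leave two questions open.

- For uncountable $\mathcal X$ and feedback that is not tame, our characterization is by guessing schemes. Does the absence of an infinite opaque tree suffice there too? The missing step is a measurable choice of guessers.
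- What determines the rate of a given problem with stochastic feedback?

### 1.5. Organization

Appendix A discusses related work and Appendix B collects preliminaries. Appendices C to F prove Theorems 2 and 4. Appendix G proves Theorem 6, and Appendix H proves Theorem 7.

## References

L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 1975.

O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.

N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.

T. Cover. On determining the irrationality of the mean of a random variable. *Annals of Statistics*, 1973.

Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.

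E. M. Gold. Language identification in the limit. *Information and Control*, 1967.

S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri. PAC learning with bandit feedback: Sharp sample complexity in the realizable setting. arXiv:2605.25678, 2026.

S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.

S. Hanneke, S. Moran, and Q. Zhang. Universal rates for multiclass learning. *COLT*, 2023.

S. Hanneke, A. Shaeiri, and Q. Zhang. Universal rates for multiclass learning with bandit feedback. *COLT*, 2025.

C. Hutton, A. Melrod, and H. Shao. PAC learning with query feedback. arXiv:2610.24332, 2026.

A. Kalavasis, G. Velegkas, and A. Karbasi. Multiclass learnability beyond the PAC framework: Universal rates and partial concept classes. *NeurIPS*, 2022.

A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

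R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.

Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

## Appendix A. Related Work

**Universal Learning.** Bousquet et al. (2021) proved the binary trichotomy, and Kalavasis et al. (2022) extended it to finitely many labels. Hanneke and Moran (2026) treat the agnostic binary case. From Bousquet et al. we take the stabilization argument of Lemma 12, the batch-size selection in Appendix D, and the boundedness argument in Appendix G. Our extraction of guessers from an arbitrary learner resembles the locking sequences of Blum and Blum (1975). We also use identification by enumeration (Gold, 1967) and rounding in the spirit of Cover (1973).

**Partial Feedback.** The closest work is Hanneke, Shaeiri, and Zhang (2025). We follow them in pairing the NL tree with a second obstruction, and in guessing labels from a distribution of full support. In the PAC model, Hanneke, Meng, Moran, and Shaeiri (2026) determine the bandit sample complexity up to logarithmic factors. Hutton et al. (2026) study arbitrary families of yes/no questions. Both upper bounds need finitely many labels, in which case our second obstruction never appears.

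**Boosting and Lists.** Training on the mistakes of earlier classifiers goes back to Schapire (1990). Learning a list and then applying the one-inclusion algorithm within it is due to Brukhim et al. (2022). Appendix H uses the reweighting of Freund and Schapire (1997) and minimum distance selection (Yatracos, 1985).

## Appendix B. Notations, Definitions, and Preliminaries

### B.1. Notations

We write $[k]=\{1,\dots,k\}$ and drop the subscript from $\mathrm{er}_P$ when it is clear. For $u\ne u'$, let $\mathrm{sep}(u,u')$ be the first action separating them; $\mathrm{sep}(u,u)$ is arbitrary. A *menu* of size $L$ maps each $x$ to a set $\mu(x)$ of at most $L$ labels. Its error is $\mathrm{er}(\mu)=P\{y\notin\mu(x)\}$.

Measurability of $\mathcal C$ means that $\mathcal C=\{\mathsf h(\theta,\cdot):\theta\in\Theta\}$ for a Polish $\Theta$ and a Borel $\mathsf h$. All procedures are universally measurable functions of their inputs and a random seed. Classifiers and guessers are represented by the parameters that produce them, and ties are broken by fixed enumerations. Outside Appendix G we use only composition, integration over seeds, and countable choices, which preserve universal measurability.

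Two standard observations are used throughout. An i.i.d. sequence from a realizable distribution is almost surely realizable. A distribution supported on the entries of a realizable sequence is realizable.

We say that **samples yield** an object with some property if there is a rule that builds an object from each $v\in\mathcal Z^*$, such that the following holds. For every realizable $P$, almost surely over $z\sim P^{\mathbb N}$, the object built from $z_{\le t}$ has the property for all large $t$. Our learners are not given such samples and will have to guess them.

### B.2. Combinatorial Complexity Parameters

The classical infinite trees are specified by the tuples leaving a level-$k$ node.

- *Littlestone:* one instance with two distinct labels.
- *Progressive Littlestone:* one instance with $k+1$ distinct labels.
- *NL:* all $2^k$ labelings of $k$ instances, with two distinct labels allowed at each instance.
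- *DSL:* a finite nonempty set of labelings of $k$ instances in which, for each member and each coordinate, another member differs from it at exactly that coordinate.

Every NL tree is a DSL tree.

### B.3. Results under Full Supervision

**Fact 9 (Hanneke, Moran, and Zhang, 2023)** Under full supervision, a non-degenerate class is not learnable faster than $e^{-n}$. With an infinite Littlestone tree it is not learnable faster than $1/n$. With an infinite DSL tree it requires arbitrarily slow rates, and without one it is learnable at rate $\log^2 n/n$.

**Fact 10 (Hanneke, Moran, and Zhang, 2023)** If there is no infinite Littlestone tree, some universally measurable, fully supervised online learner makes finitely many mistakes on every realizable sequence.

**Fact 11 (Hanneke, Shaeiri, and Zhang, 2025, Lemmas 44, 47, and 53)** If there is no infinite NL tree, samples $v$ yield a fully supervised learner $\mathbb A_v$ with the following property. For every menu $\mu$ of size $L\ge2$, every $P'\ll P$ with $\mathrm{er}_{P'}(\mu)=0$, and every $n>|v|$,
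$$\mathbb E_{S\sim (P')^n}\,\mathrm{er}_{P'}\big(\mathbb A_v(\mu,S)\big)\le \frac{20|v|\log_2L}{n}.$$

Their Lemma 44 gives forbidden patterns of probability zero under $P$, and hence under $P'$. Lemma 47 bounds by $|v|$ the Natarajan dimension of the labelings that avoid them. Lemma 53 is the resulting one-inclusion bound.

**Lemma 12 (Stabilization)** *Fix positive integers $\ell_1,\ell_2,\dots$. A position is a sequence $p=(s_1,\dots,s_{k-1})$ with $s_j\in\mathcal Z^{\ell_j}$. Suppose each position has a set $B(p)\subseteq\mathcal Z^{\ell_k}$ of bad blocks, and the relation $s\in B(p)$ is universally measurable. Suppose no realizable sequence has $s_k\in B(s_1,\dots,s_{k-1})$ for all $k$.*

*Then samples yield a position $p$ with $P^{\ell_k}(B(p))=0$. Almost surely, this position is eventually constant.*

**Proof** Start at the empty position. Read the sample in consecutive blocks of the currently required length, and append a block exactly when it is bad. The appended blocks are almost surely realizable, so only finitely many are appended. Given the past, later blocks are i.i.d. So a position whose bad set has positive measure is almost surely left. ∎

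## Appendix C. Lower Bounds

A fully supervised learner can simulate any feedback, so the lower bounds of Fact 9 hold for every problem. The additional lower bound is the contrapositive of the next lemma, which also allows stochastic feedback.

**Lemma 13 (A Rate Gives a Guessing Scheme)** *If $\mathcal Q$ does not require arbitrarily slow rates, it has a guessing scheme. The scheme can be chosen so that along every realizable sequence, for some $k$, the last guess on $s_k$ is correct with probability at least $7/8$.*

**Proof** By assumption there are a rate $R$ and a learner $A$ such that, for each realizable $P$, the expected error is below $R(n)$ for all large $n$. Put $n_0=k_0=1$ and choose $n_1<n_2<\cdots$ with
$$p_i:=16R(n_i)\le 2^{-i-5}/n_{i-1}.$$
For $i\ge1$ let $k_i=32(n_i+1)^2$, and let $p_0=1-\sum_{i\ge1}p_i$. Note that $n_i\sum_{j>i}p_j\le1/32$.

For $k=k_i$ with $i\ge1$, the guesser assigned to $(s_1,\dots,s_{k-1})$ simulates $A$ for $n_i$ rounds. In each simulated round it draws $j$ with probability $p_j$.

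- If $j<i$, it gives $A$ a uniform entry of the known tuple $s_{k_j}$ and generates the answer itself.
- If $j=i$, it gives $A$ the next example shown to it, and passes on the action and the answer.
- If $j>i$, it abandons the simulation.

Its last guess is the prediction of the classifier returned by $A$. Its other choices, and the guessers for other $k$, are arbitrary.

Suppose that along a realizable sequence all these last guesses are wrong with probability above $1/8$. The distribution $P=\sum_jp_j\,\mathrm{Unif}(s_{k_j})$ is realizable. Run $A$ on $P$ for $n_i$ rounds, drawing each example by choosing a component and then an index. Test the output on a uniform entry of $s_{k_i}$.

A component $j>i$ appears with probability at most $1/32$. Given the components, two indices into $s_{k_i}$, including the test index, coincide with probability at most $(n_i+1)^2/k_i=1/32$. Outside these events, the run can be coupled to equal the guesser's simulation. Hence
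$$\mathbb E\,\mathrm{er}_P(\hat h_{n_i})>p_i\left(\tfrac18-\tfrac1{16}\right)=R(n_i)$$
for every $i\ge1$, a contradiction. ∎

**Lemma 14** *An infinite opaque tree rules out a guessing scheme. If $\mathcal X$ is countable and there is no such tree, a guessing scheme exists.*

**Proof** Given a tree and a proposed scheme, always follow an edge on which the assigned guesser has hit probability below $1/2$. This path defeats the scheme.

For the second claim, let $W_0$ be the set of unrealizable positions $(s_1,\dots,s_{k-1})$. For an ordinal $\beta>0$, let $W_\beta$ be the set of positions $p$ for which
$$\Big\{s\in\mathcal Z^k:(p,s)\notin\bigcup_{\alpha<\beta}W_\alpha\Big\}$$
is not opaque. Let $W$ be the union of all $W_\beta$. A position outside $W$ is realizable, and its continuations outside $W$ form an opaque set. As there is no infinite opaque tree, the empty position lies in $W$.

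To each realizable $p\in W$, assign a guesser witnessing $p\in W_\beta$ for the least possible $\beta$. Whenever this guesser has hit probability below $1/2$ on $s$, the least ordinal of $(p,s)$ is smaller. This cannot go on forever along a realizable sequence. There are countably many positions, so the assignment is measurable. ∎

## Appendix D. Exponential Upper Bound

Fix a distribution $\nu$ of full support on $\mathcal A$. Since the feedback is separating,
$$\Delta(y,y')=\nu\{a:a(y)\ne a(y')\}$$
is a metric on $\mathcal Y$. Here and in Appendix F, the learner draws its actions independently from $\nu$. A round *refutes* $h$ if $a(h(x))\ne a(y)$. This has probability $\rho(h)=\mathbb E\,\Delta(h(x),y)$, which is zero exactly when $\mathrm{er}(h)=0$. In that case we call $h$ *perfect*.

**Theorem 15** *A separating problem with no infinite Littlestone tree is learnable at rate $e^{-n}$.*

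**Proof** Apply Lemma 12 with $\ell_k=1$, calling an example bad when the learner of Fact 10, trained on the position, errs on it. Samples $v$ then yield a perfect classifier $h^v$.

Enumerate $\mathcal Y^*$. The *candidate* of $w\in\mathcal Y^*$ is $h^v$, where $v$ labels the first $|w|$ instances by $w$. Given $t$ rounds, the base learner returns the first candidate with $|w|\le t$ that none of these rounds refutes. On an infinite run, almost surely some candidate is perfect, and each of the finitely many imperfect candidates before it is eventually refuted. So the probability $q_t$ of a perfect output tends to $1$. Fix $t^*$ with $q_{t^*}\ge0.9$.

For each $t\le n/2$, split the first half of the rounds into batches of size $t$ and run the base learner on each. Say that $t$ *passes* if the second half refutes at most a quarter of these outputs. Return the plurality vote of the outputs for the least passing $t$, if there is one.

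By Hoeffding's inequality, the following hold except with probability $Ce^{-cn}$, where $C,c$ depend on $P$.

- The value $t^*$ passes.
- For each $t\le t^*$ with $q_t\ge0.6$, more than half of the outputs are perfect.
- No $t\le t^*$ with $q_t<0.6$ passes. Indeed, for some $\delta>0$, an output has $\rho\ge\delta$ with probability at least $0.4$. So more than a quarter of the outputs have $\rho\ge\delta$, and all of these are refuted except with probability $ne^{-\delta\lfloor n/2\rfloor}$.

When all three hold, the vote is perfect. ∎

## Appendix E. Linear Upper Bound

A $k$-guesser is *$\gamma$-good* if its hit probability is at least $\gamma$ on $P^k$-almost every tuple. A *tester* maps an instance $x$ and a proposed label $u$ to a random action. It is *$\gamma$-good* if, for $P$-almost every $(x,y)$ and every $u\ne y$, this action separates $u$ and $y$ with probability at least $\gamma$. *Good* means $\gamma$-good for some $\gamma>0$.

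**Theorem 16** *Suppose a separating problem has no infinite NL tree, and samples yield a good guesser and a good tester. Then it is learnable at rate $1/n$.*

### E.1. Guessers and Testers from a Guessing Scheme

**Lemma 17** *If a separating problem has a guessing scheme, samples yield a good guesser and a good tester.*

**Proof** Apply Lemma 12 with $\ell_k=k$, calling a block bad if the assigned guesser has hit probability below $1/2$ on it. This gives a $1/2$-good guesser.

Apply the lemma again with $\ell_k=1$, reading the $k$-th example $z$ of a position as the constant tuple $(z,\dots,z)\in\mathcal Z^k$. This gives a $k$-guesser with hit probability at least $1/2$ on the constant tuple of almost every example.

Given $(x,u)$, simulate this guesser on the constant tuple of $(x,u)$. Let $a_1,\dots,a_k$ be its actions and $\hat y_1,\dots,\hat y_k$ its guesses. The tester returns a uniform choice among the $2k$ actions $a_j$ and $\mathrm{sep}(u,\hat y_j)$.

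Let $y\ne u$, and fix a seed that scores a hit on the constant tuple of $(x,y)$. If no $a_j$ separates $u$ and $y$, the two runs coincide, so $y$ is one of the $\hat y_j$. In either case one of the $2k$ actions separates $u$ and $y$. The tester is therefore $1/(4k)$-good. ∎

### E.2. List Learning on the Mistakes of a Classifier

**Lemma 18** *Let a $\gamma$-good $k$-guesser and a $\gamma$-good tester be given. There is $L=L(k,\gamma)\ge2$ with the following property. From $N\in\mathbb N$ and $h$ with $\mathrm{er}(h)\le1/N$, one can build in $kLN$ rounds a menu $\mu$ of size $L$ such that $\mathrm{er}(\mu)\le1/(20N)$ with probability at least $1/2$.*

**Proof** Let $E=\{(x,y):h(x)\ne y\}$ and $\delta=1/80$.

*One probe.* Let $x\mapsto\alpha_x$ assign an action to each instance. A *probe* for $\alpha$ reads $N$ examples and tosses a fair coin for each.

- On heads it plays $\alpha_x$. If the answer differs from $\alpha_x(h(x))$, it writes the record $(x,\alpha_x(y))$.
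- On tails it plays the tester's action $a$ for $(x,h(x))$. If the answer differs from $a(h(x))$, it writes the record $(x,\alpha_x(h(x)))$.

It returns the first record written, or a fixed default if there is none.

Examples outside $E$ write no record. Almost every $(x,y)\in E$ writes the *true* record $(x,\alpha_x(y))$ with probability at least $\gamma/2$. This happens through heads if $\alpha_x(y)\ne\alpha_x(h(x))$, and through tails otherwise. Each of the $N$ rounds is preceded by no example from $E$ with probability at least $(1-1/N)^{N-1}\ge1/3$. Hence, for every nonnegative $\psi$,
$$\mathbb E\,\psi(\text{returned record})\ \ge\ \frac{\gamma N}{6}\int_E\psi\big(x,\alpha_x(y)\big)\,dP.$$
For $F\subseteq E$ with $P(F)\ge\delta/N$, write $P_F=P(\cdot\mid F)$. Then
$$\mathbb E\,\psi(\text{returned record})\ \ge\ \frac{\gamma\delta}{6}\ \mathbb E_{P_F}\,\psi\big(x,\alpha_x(y)\big).\tag{1}$$
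The probe itself does not depend on $F$.

*Simulating the guesser.* At each step, the seed and the earlier records determine the guesser's guess and action as functions of the next instance. Draw a seed and a uniform $t\in[k]$. Feed the guesser $t-1$ records, each from a probe for its current action function. Let $g$ be its guess function at step $t$, and put $w(x,y)=\Pr[g(x)=y]$.

Fix $F$ as above. The measure $P_F^k$ is exchangeable and absolutely continuous with respect to $P^k$. So on i.i.d. examples from $P_F$, the guess at a uniform step is correct with probability at least $\gamma/k$. Applying (1) to each of the at most $k$ probes gives
$$\mathbb E_{P_F}\,w\ \ge\ \beta:=(\gamma\delta/6)^k\,\gamma/k.$$
This holds for every $F\subseteq E$ of mass at least $\delta/N$. Therefore $\{z\in E:w(z)<\beta\}$ has mass below $\delta/N$.

*The menu.* Draw $L-1=\lceil\ln(1/\delta)/\beta\rceil$ independent copies of $g$. Let $\mu(x)$ contain their predictions and $h(x)$. Then
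$$\mathbb E\,\mathrm{er}(\mu)\le\frac{\delta}{N}+\frac{(1-\beta)^{L-1}}{N}\le\frac1{40N},$$
and Markov's inequality finishes the proof. ∎

### E.3. Applying the One-Inclusion Algorithm

Consider a procedure that takes $(h,N)$ and always uses at most $MN$ rounds. It is an *$M$-improver for $P$* if, whenever $\mathrm{er}_P(h)\le1/N$, it returns with probability at least $1/M$ a classifier of error at most $1/(10N)$.

**Lemma 19** *Under the hypotheses of Theorem 16, there is a countable list of procedures, each with its own integer $M$, that contains an $M$-improver for every realizable $P$.*

**Proof** Fix a distribution $D$ of full support on $\mathcal Y$. For integers $t,k$ and rational $\gamma\in(0,1]$, let $L=L(k,\gamma)$ and $K=\lceil1600\,t\log_2L\rceil$. The procedure has four steps.

1. Read $t$ instances and label them independently from $D$. Call the result $v$. Build from $v$ a guesser, a tester, and the learner $\mathbb A_v$ of Fact 11. Return $h$ if the guesser's length is not $k$.
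2. Build the menu $\mu$ of Lemma 18.
3. Read $KN$ further examples, forming a sample $S$. On each, play the tester's action for $(x,h(x))$. If the answer agrees with $h(x)$, assign the label $h(x)$. Otherwise assign a uniform label from $\mu(x)$. Call the result $\tilde S$.
4. Return $\mathbb A_v(\mu,\tilde S)$.

This uses at most $(t+kL+K)N$ rounds.

Fix a realizable $P$. For some $(t,k,\gamma)$, a set of $v$ of positive $P^t$-measure gives a $\gamma$-good $k$-guesser, a $\gamma$-good tester, and the property of Fact 11. Since $P\ll P_{\mathcal X}\times D$, Step 1 finds such a $v$ with some probability $p>0$, independent of $h$ and $N$. Step 2 then succeeds with probability at least $1/2$. Condition on both events.

All of $S$ lies in $\{y\in\mu(x)\}$ with probability at least $(1-\frac1{20N})^{KN}\ge(19/20)^K$. Given this, $S$ is i.i.d. from $P'=P(\cdot\mid y\in\mu(x))$. The expected number of mistakes of $h$ on $S$ is then at most $2K$. By Fact 11, $\mathbb E\,\mathrm{er}_{P'}(\mathbb A_v(\mu,S))\le1/(80N)$. By Markov's inequality, with probability at least $1/2$, there are at most $8K$ mistakes and $\mathrm{er}_{P'}(\mathbb A_v(\mu,S))\le1/(20N)$.

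For such an $S$, we have $\tilde S=S$ with probability at least $(\gamma/L)^{8K}$. In that case the output has $P$-error at most $1/(20N)+\mathrm{er}(\mu)\le1/(10N)$. The overall success probability is at least
$$\tfrac p4\,(19/20)^K(\gamma/L)^{8K},$$
which is independent of $h$ and $N$. List each procedure once with every integer $M\ge t+kL+K$. ∎

### E.4. Comparing Classifiers

A *duel* of length $m$ between $f$ and $g$ reads $m$ examples. Whenever $f(x)\ne g(x)$, it plays $\mathrm{sep}(f(x),g(x))$ and *charges* each classifier whose label contradicts the answer. Only wrong classifiers are charged, and $g$ is charged whenever it is wrong and $f$ is right. So the probability $r_g$ that $g$ is charged in a round satisfies
$$\mathrm{er}(g)-\mathrm{er}(f)\le r_g\le\mathrm{er}(g).\tag{2}$$
The classifier with fewer charges wins.

**Lemma 20** *(a) Given $J$ classifiers, one of which has error at most $\theta$, we can select in $J^2m$ rounds one of error at most $5\theta$, except with probability $2Je^{-m\theta/3}$.*

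*(b) Given $f_0,\dots,f_q$, we can select in $2^{q+1}$ rounds a classifier $\hat f$ such that, for every $r\le q$,*
$$\mathbb E\,\mathrm{er}(\hat f)\le4^{r+1}\mathrm{er}(f_r)+21\cdot8^r\,2^{-q}.$$

**Proof** (a) Let every pair duel for $m$ rounds, and select the classifier whose largest charge count is smallest. Let $\mathrm{er}(f)\le\theta$. By (2) and Chernoff's bound, $f$ receives at least $2m\theta$ charges in a given duel with probability at most $e^{-m\theta/3}$. A classifier of error above $5\theta$ receives at most $2m\theta$ charges against $f$ with probability at most $e^{-m\theta/2}$. Take a union bound.

(b) Consider one duel with $\varepsilon:=\mathrm{er}(g)>4\,\mathrm{er}(f)$. By (2), $r_g\ge3\varepsilon/4$ and $r_f\le\varepsilon/4$. Comparing both counts with $m\varepsilon/2$ shows that $g$ wins with probability at most $2e^{-m\varepsilon/24}$. Since $2\varepsilon e^{-m\varepsilon/24}\le18/m$, every duel satisfies
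$$\mathbb E\,\mathrm{er}(\text{winner})\le4\min\{\mathrm{er}(f),\mathrm{er}(g)\}+18/m.$$
Put $g_q=f_q$. For $r=q-1,\dots,0$, let $g_r$ be the winner of a duel of length $2^{q-r}$ between $f_r$ and $g_{r+1}$. Return $g_0$. Iterating the last bound gives
$$\mathbb E\,\mathrm{er}(g_0)\le4^{r+1}\mathrm{er}(f_r)+18\cdot2^{-q}\sum_{i\le r}8^i,$$
which implies the claim. ∎

### E.5. Learning Algorithm and Its Expected Error Rate

**Proof of Theorem 16** First suppose we know an $M$-improver for $P$. Fix $q$ and start from any $h_0$. For $i=0,\dots,q-1$, put $N=2^i$ and $r=q-i$. Run the improver $J=4Mr$ times on $(h_i,N)$. Select $h_{i+1}$ from its outputs by Lemma 20(a), with
$$\theta=\frac1{10N},\qquad m=30N\lceil4r+\ln(2J)\rceil.$$
If $\mathrm{er}(h_i)\le2^{-i}$, then $\mathrm{er}(h_{i+1})\le2^{-i-1}$ except with probability $2e^{-4r}\le16^{-r}$. This stage costs $O_M(r^32^{q-r})$ rounds, so all stages together cost $O_M(2^q)$.

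Let $r^*$ be the value of $r$ at the first failing stage, or $0$ if none fails. Then $\Pr[r^*=r]\le16^{-r}$ and $\mathrm{er}(h_{q-r^*})\le2^{r^*-q}$. Apply Lemma 20(b) to $f_r=h_{q-r}$. The result has expected error at most
$$\sum_{r\ge0}16^{-r}\cdot25\cdot8^r2^{-q}=50\cdot2^{-q}.$$
Taking the largest $q$ that fits in $n$ rounds gives expected error $O_M(1/n)$.

Now let $B_0,B_1,\dots$ be the learners obtained in this way from the list in Lemma 19. Given $n\ge4$, choose $q$ with $2^{q+2}\le n<2^{q+3}$. For $j\le q$, let $f_j$ be the output of $B_j$ on $2^{q-j}$ fresh rounds. Apply Lemma 20(b) to $f_0,\dots,f_q$.

Every realizable $P$ has a fixed index $j$ for which $B_j$ has expected error at most $C/n$ at every horizon $n$. Once $q\ge j$, the final expected error is at most $(4C+21)8^j2^{-q}=O(1/n)$. ∎

## Appendix F. Universal Consistency

**Theorem 21** *Every separating problem is learnable.*

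**Proof** Let $f_1,f_2,\dots$ list the finite-valued classifiers whose level sets belong to a fixed countable algebra generating the Borel sets. For every realizable $P$, we have $\inf_j\mathrm{er}(f_j)=0$.

Use the random actions of Appendix D. Let $\hat f$ be the least often refuted of $f_1,\dots,f_n$, and let $r_n$ be its refutation frequency plus $n^{-1/4}$. By Hoeffding's inequality, except with probability $2ne^{-2\sqrt n}$,
$$\rho(\hat f)\le r_n\le\bar r_n:=\min_{j\le n}\mathrm{er}(f_j)+2n^{-1/4}.$$
Note that $\bar r_n\to0$.

Enumerate $\mathcal Y$. At $x$, output the first label within $\Delta$-distance $\sqrt{r_n}$ of $\hat f(x)$. On the event above, Markov's inequality shows that the true label $y$ is within this distance outside a set of mass $\sqrt{\bar r_n}$. When it is, a mistake requires an earlier label within $2\sqrt{\bar r_n}$ of $y$. Each label has positive distance from its finitely many predecessors, so the mass of such $y$ tends to zero. ∎

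**Proof of Theorems 2 and 4** The first case of Theorem 4 follows from Theorem 15 and Fact 9. The second follows from Lemma 17, Theorem 16, and Fact 9. The third follows from Theorem 21, Lemma 13, and Fact 9. The statements on opaque trees are Lemma 14. The three hypotheses are exhaustive and the three conclusions are mutually exclusive, which gives Theorem 2. ∎

## Appendix G. Tame Feedback

**Lemma 22** *Under tame feedback, an infinite cover tree gives an infinite opaque tree.*

**Proof** Fix $x$, a $k$-guesser, and its seed. Consider its runs on the constant tuples of $(x,y)$ as $y$ varies. At most $kb^k$ histories of length below $k$ contain no identifying answer. For each, list the set $I(a)$ of the next action and the singleton of the next guess. Every label on which the guesser scores a hit lies in a listed set.

Drawing the seed and then a uniform listed set gives a distribution $\pi$ on $\mathcal I$, with $\pi[y]$ at least the hit probability divided by $2kb^k$. Hence the constant tuples over $\{x\}\times\Lambda$ form an opaque set whenever $\mathrm{cov}(\Lambda)>4kb^k$. To build a level-$k$ node of the opaque tree, descend arbitrarily in the cover tree until this inequality holds. ∎

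**Lemma 23** *If there is no infinite cover tree, samples yield a map $x\mapsto\pi_x$ and a number $\gamma>0$ with $\pi_x[y]\ge\gamma$ for $P$-almost every $(x,y)$.*

**Proof** Let $\pi_1,\pi_2,\dots$ be dense, in total variation, among distributions on $\mathcal I$. Let $U_0$ be the set of realizable $v\in\mathcal Z^*$. Define
$$U_{\beta+1}=\Big\{v\in U_\beta:\ \exists x\ \forall i\ \exists y\ \ \pi_i[y]\le\tfrac1{|v|+1}\text{ and }(v,(x,y))\in U_\beta\Big\},$$
and take intersections at limit ordinals. For countable $\beta$, the set $U_\beta$ is analytic.

We claim that the empty sequence leaves these sets at a countable stage $\beta_0$. An *array* is an $\mathbb N$-ary tree of finite depth, with instances at internal nodes and labels on edges, all of whose paths are realizable. We also require that the $i$-th edge from a level-$k$ node carry a label with $\pi_i[y]\le1/k$.

Arrays form an analytic subset of a Polish space, and proper extension is an analytic relation on them. By density of the $\pi_i$, the labels leaving a level-$k$ node have covering number at least $k$. So an infinite chain of extensions would give an infinite cover tree. The relation is thus well-founded, and has countable rank by the boundedness theorem for analytic well-founded relations (Kechris, 1995, Theorem 31.1). By induction on $\beta$, an array whose root-to-leaf paths all lie in $U_\beta$ has rank at least $\beta$. Applying this to the empty array proves the claim.

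Let $v\in U_\beta\setminus U_{\beta+1}$ with $\beta<\beta_0$. Define $i(v,x)$ as the least $i$ such that $(v,(x,y))\notin U_\beta$ whenever $\pi_i[y]\le1/(|v|+1)$. For other $v$, put $i(v,x)=1$. This map is universally measurable, since it is defined from countably many analytic sets.

Call $(x,y)$ bad for $v$ if $\pi_{i(v,x)}[y]\le1/(|v|+1)$. Along a realizable sequence of bad examples, $\beta$ would decrease forever. Lemma 12 therefore applies and gives the result. ∎

**Proof of Theorem 6** (a) Either tree forces arbitrarily slow rates, by Fact 9, Lemma 22, and Theorem 4. Suppose neither exists. Then there is no infinite NL tree, so by Theorem 16 it suffices to obtain a good tester and a good guesser. Take $\pi_x$ and $\gamma$ from Lemma 23.

Given $(x,u)$, the tester draws $I\sim\pi_x$. It plays $a$ if $I=I(a)$ for some action $a$. Otherwise $I=\{y'\}$, and it plays $\mathrm{sep}(u,y')$. This separates $u$ from $y\ne u$ whenever $y\in I$, so the tester is $\gamma$-good.

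The same draw reads the label correctly with probability at least $\gamma$: decode the answer to $a$, or report $y'$. By Fact 9 and Lemmas 13 and 17, samples yield a good $k$-guesser for full supervision. Feed it the labels read in this way, using independent draws. Its hit probability is at least $\gamma^k$ times the original one, so it remains good.

(b) With at most $b$ answers per action, the feedback is tame and each $I\in\mathcal I$ has at most $b$ elements. Thus $|\Lambda|/b\le\mathrm{cov}(\Lambda)\le|\Lambda|$. By skipping levels and deleting edges, an infinite cover tree exists exactly when an infinite progressive tree does. The lower bound now follows from (a).

If there is neither an infinite NL tree nor an infinite progressive tree, use the tester above. A uniform element of $I\sim\pi_x$ is a $(\gamma/b)$-good $1$-guesser, so Theorem 16 applies. ∎

## Appendix H. Stochastic Feedback

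### H.1. Attaining the Intermediate Rates

In the following construction, rare examples emit keys that unlock their label, while common examples emit decoys that look the same. So an informative answer no longer exposes a mistake, as it did in Lemma 18.

**Proof of Theorem 7(a)** Rescale so that $R(1)=1$, and fix an integer $r\ge1$ such that $nR(n)^{r+1}$ is nonincreasing. Choose multiples of four $n_1<n_2<\cdots$, with $n_1$ large in terms of $r$, such that $\varepsilon_j=R(n_j)$ satisfies
$$n_j\sum_{i>j}\varepsilon_i\le\varepsilon_j/24.\tag{3}$$
Put $N_j=n_j^4$, $q_j=1/(n_j\varepsilon_j)$, and $\lambda_j=(n_j\varepsilon_j^{r+1})^{1/r}$. The monotonicity assumptions give $q_j,\lambda_j\le1$.

*The problem.* Let $\mathcal X=\prod_j[N_j]$. A *secret* $\theta_j$ consists of a set $S_j\subseteq[N_j]$ and $r$ tables, each with $N_j$ entries in $[N_j^2]$. A label of *depth* $j\ge0$ is a sequence $(\theta_1,\dots,\theta_j)$. Each finite sequence $\theta=(\theta_1,\dots,\theta_J)$ defines a concept $c_\theta(x)=\theta_{\le j}$, where $j\le J$ is the largest index with $x_j\in S_j$, or $0$ if there is none. There are three kinds of actions.

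- $\mathsf{depth}$ returns the depth of the label.
- $\mathsf{listen}(j,l)$, for $l\in[r]$, returns a uniformly chosen entry of table $l$ of $\theta_j$ if the depth is at least $j$. Otherwise it returns a uniform element of $[N_j^2]$ with probability $\lambda_j$, and $\bot$ with the remaining probability.
- $\mathsf{try}(j,u_1,\dots,u_r)$ returns $\bot$ if the depth is below $j$. Otherwise, if each $u_l$ occurs in table $l$ of $\theta_j$, it returns $\theta_{\le j}$. If some $u_l$ does not occur, it returns $\theta_{\le j}$ with probability $q_j$ and $\bot$ with the remaining probability.

*Upper bound.* Fix a realizable $P$ and let $\tau_j=P\{\text{depth}\ge j\}$. Any two labels of positive mass are values of one concept, so one is a prefix of the other. If $\theta_{\le j}$ is a prefix of such a label, every concept of small enough error extends it. Such a concept agrees with $c_{\theta_{\le j}}$ wherever its own depth is at most $j$. Therefore $\mathrm{er}(c_{\theta_{\le j}})\le\tau_{j+1}$.

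A *trial of size $n$* sets $\varepsilon=R(n)$ and $m=\lceil1/\varepsilon\rceil\le n$. It plays $\mathsf{depth}$ for $m$ rounds and lets $j$ be the largest answer. We have $\tau_{j+1}\ge\varepsilon$ with probability at most $1/e$, and $\tau_j<\varepsilon/8$ with probability at most $m\varepsilon/8\le1/4$. Assume that neither happens.

If $j=0$, the trial returns the empty prefix. Otherwise it makes $\lceil n/m\rceil\ge n\varepsilon/2$ attempts. For each $l$, an attempt plays $\mathsf{listen}(j,l)$ for $m$ rounds and takes as $u_l$ the first answer other than $\bot$, or $1$ if there is none. It then plays $\mathsf{try}(j,u_1,\dots,u_r)$ for $m$ rounds.

Each $u_l$ comes from the true table with probability at least $(1-e^{-1/8})\tau_j/(\tau_j+\lambda_j)$. So an attempt reveals $\theta_{\le j}$ with probability at least
$$c_r\max\big\{q_j,\ \min\{1,\varepsilon/\lambda_j\}^r\big\},$$
where $c_r>0$ depends only on $r$. If $n\ge n_j$, then $n\varepsilon q_j\ge1$. If $n\le n_j$, then $n\varepsilon\ge1$ and $n\varepsilon(\varepsilon/\lambda_j)^r\ge1$. Thus a trial uses $O_r(n)$ rounds and, with probability at least some $c_r'>0$, returns a prefix with $\tau_{j+1}<R(n)$.

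For $i=0,\dots,q$, run $O_r(i+1)$ trials of size $2^{q-i}$, enough that all of them fail with probability at most $4^{-i-1}$. Output the concept of the longest prefix found. This takes $O_r(2^q)$ rounds. Since $R(2^{q-i})\le2^iR(2^q)$, the expected error is at most
$$\sum_{i=0}^q4^{-i}2^iR(2^q)+4^{-q-1}=O(R(2^q)).$$

*Lower bound.* Fix a learner. Let $P_\theta$ have the uniform product marginal and labels $c_\theta$. We choose the secrets in order. Given $\theta_{<j}$, draw $\theta_j$ with independent uniform table entries, and put each element in $S_j$ independently with probability $\varepsilon_j$. Run the learner on $P_{\theta_{\le j}}$ for $n=n_j/4$ rounds, and draw a test instance. Below, $o(1)$ terms vanish as $n_j\to\infty$, uniformly over learners and earlier secrets.

With probability $(1-o(1))\varepsilon_j$, the $n+1$ instances have distinct $j$-th coordinates and the test instance has depth $j$. Condition on this event. The indicators $b_t$ that training example $t$ has depth $j$ are independent Bernoulli$(\varepsilon_j)$ variables.

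Consider the *muted run*, in which every $\mathsf{try}(j,\cdot)$ returns $\bot$ and the tables of $\theta_j$ are read without replacement. Except with probability $n^2/N_j$, it can be coupled with the real run until a real $\mathsf{try}(j,\cdot)$ succeeds.

In the muted run, every answer to $\mathsf{listen}(j,\cdot)$ other than $\bot$ is a fresh uniform value. Given the past, the instance, and the action, the law of the answer in round $t$ depends on the hidden bits only through $b_t$. So the bits stay independent given the learner's view. A round in which $\mathsf{listen}(j,\cdot)$ returned a value has $b_t=1$ with conditional probability
$$\frac{\varepsilon_j}{\varepsilon_j+(1-\varepsilon_j)\lambda_j}\le\frac{\varepsilon_j}{\lambda_j}.$$

Except with probability $n^2/N_j^2+rn/N_j$, these values are distinct, and no submitted $u_l$ equals an entry of its table that is unread at the time. A try in round $t$ then succeeds only if $b_t=1$ and one of two things happens: the $q_j$-coin succeeds, or the $r$ distinct earlier rounds that supplied $u_1,\dots,u_r$ all have bit $1$. This has probability at most
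$$\varepsilon_j\big(q_j+(\varepsilon_j/\lambda_j)^r\big)=2/n_j.$$
So the two runs agree with probability at least $1/2-o(1)$.

The muted learner names the test label with probability at most $N_j^{-2}$, since some table entry is unread. The expected error, averaged over $\theta_j$, is therefore at least $(1/2-o(1))\varepsilon_j$. Also, $\Pr[|S_j|>2\varepsilon_jN_j]\le e^{-\varepsilon_jN_j/3}=o(\varepsilon_j)$. Hence we can fix $\theta_j$ with $|S_j|\le2\varepsilon_jN_j$ and expected error at least $\varepsilon_j/3$.

For the resulting infinite sequence $\theta$, almost every $x$ has $x_j\in S_j$ only finitely often, so $P_\theta$ is defined. Its labels differ from $c_{\theta_{\le j}}$ on mass at most $2\sum_{i>j}\varepsilon_i$. It is thus realizable. By (3), the expected error on $P_\theta$ after $n_j/4$ rounds is at least
$$\varepsilon_j/3-\varepsilon_j/12\ \ge\ R(n_j/4)/16$$
for every $j$. ∎

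### H.2. Slower than Polynomial is Arbitrarily Slow

**Proof of Theorem 7(b)** Suppose the problem does not require arbitrarily slow rates, and take $A$ and $R$ as in the proof of Lemma 13. Apply Lemma 12 twice as in Lemma 17, now calling a tuple bad when the last guess is correct with probability below $7/8$. Samples yield two eventually constant guessers. Let $m$ be the larger of their lengths.

- The last guess function of the first guesser is a *weak learner*. It uses at most $m$ rounds and has expected error at most $1/8$ on every $P'\ll P$.
- Call $(x,u)$ *recognized* if the second guesser's last guess on its constant tuple is correct with probability at least $7/8$. Then $P$-almost every example is recognized.

If $(x,u)$ and $(x,u')$ are recognized and $u\ne u'$, the two runs differ by at least $3/4$ in total variation. Coupling their at most $m$ answers shows that there are an action $a$ and a finite set $B$ with
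$$\mathsf K(B\mid a,u)-\mathsf K(B\mid a,u')\ge\kappa:=1/(2m).\tag{4}$$

We first assume that the two guessers are available, and fix an integer $T$.

*Candidates.* Run the weak learner on $P$ in $T$ pools of $T2^{mT+1}$ runs each. Let $g_1,\dots,g_L$ be all the outputs, so $L=T^22^{mT+1}$. Let $\mathcal F$ be the set of plurality votes of $T$ outputs.

For the analysis, choose one output from each pool in turn. Let $M_i(z)$ count the mistakes at $z$ of the first $i$ choices, and let $P_i$ be proportional to $2^{M_i}P$. Its density with respect to $P$ is at most $2^T$. A run on $P_i$ has $P_i$-error at most $1/4$ with probability at least $1/2$. So a run on $P$ achieves this with probability at least $2^{-mT-1}$.

Except with probability $Te^{-T}$, every pool thus offers such a choice. In that case $\mathbb E_P2^{M_T}\le(5/4)^T$. The vote $f^*$ of the choices errs only where $M_T\ge T/2$, so
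$$\mathrm{er}(f^*)\le(5/4)^T2^{-T/2}\le0.9^T.$$

*Selection.* For $f\in\mathcal F$, let $i_f(x)$ be the least $i$ with $g_i(x)=f(x)$. In each of $L^6$ further rounds, draw $(i,i')$ uniformly from $[L]^2$, and put $u=g_i(x)$ and $u'=g_{i'}(x)$. If these labels are distinct and recognized at $x$, take the first $(a,B)$ satisfying (4), play $a$, and observe the answer $\sigma$. For $f,f'\in\mathcal F$, the score of the round is:

- $1$, if $(x,f(x))$ is not recognized;
- $L^2\big(\mathsf K(B\mid a,u)-\mathbb 1\{\sigma\in B\}\big)$, if such an action was played and $(i,i')=(i_f(x),i_{f'}(x))$;
- $0$ otherwise.

Given a recognized $(x,y)$, the mean score lies in $[-1,1]$. It is $0$ if $f(x)=y$, and at least $\kappa$ if $f'(x)=y\ne f(x)$. So the overall mean $D(f,f')$ satisfies
$$D(f^*,f')\le\mathrm{er}(f^*),\qquad D(f,f^*)\ge\kappa\,\mathrm{er}(f)-2\,\mathrm{er}(f^*).$$
By Hoeffding's inequality, all empirical means $\hat D$ are within $L^{-1/2}\le0.9^T$ of $D$, except with probability $2L^{2T}e^{-L/2}$. A minimizer of $\max_{f'}\hat D(f,f')$ then has error at most $5\cdot0.9^T/\kappa=10m\,0.9^T$. The two phases use at most $2^{25mT}$ rounds, and their failure probability vanishes as $T\to\infty$.

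*Obtaining the guessers.* Given $b$, run $A$ for $b$ rounds. Use its output to label $t=\min\{b,\lfloor R(b)^{-1/2}\rfloor\}$ fresh instances. As $b\to\infty$, we have $t\to\infty$, and all these labels are correct with probability tending to $1$. Build the guessers from this sample, and run the two phases with $T=\lfloor\log_2b/(25m)\rfloor$, returning any classifier if $T=0$.

On a true sample, $m$ is almost surely eventually constant. So there is $c=c(P)>0$ such that, for large $b$, this procedure has error at most $b^{-c}$ with probability at least $0.9$. It uses at most $3b$ rounds.

Finally, run it $b=\lfloor\sqrt{n/3}\rfloor$ times and take the plurality vote. Except with probability $e^{-\Omega(b)}$, at least three quarters of the outputs have error at most $b^{-c}$. Wherever the vote errs, at least $b/4$ of these accurate outputs err. The error of the vote is then at most $4b^{-c}$. ∎
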